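\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Logarithmic or Sublinear Regret for\\ Constrained Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual bandits with a finite horizon $T$ and a hard budget. For unit-cost systems with $J$ contexts, $K$ actions and a known context distribution, Wu, Srikant, Liu and Jiang showed that their UCB-ALP algorithm has regret $O(JK\log T)$, plus $O(\sqrt T)$ at certain boundary values of the budget. We give a short proof of this theorem for the same algorithm. The reward lost on a skipped context is charged to the actions taken in its place. Each charge then comes with a sample, and the usual counting argument for upper confidence bounds applies. Of the remaining budget we need only the mean and the variance. The result is one explicit bound that holds for every horizon and covers the boundary and non-boundary cases together. The only external tool is Hoeffding's inequality.
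\end{abstract}

\section{Introduction}\label{sec:intro}

In a contextual bandit problem \cite{LZ07}, an agent repeatedly sees a context, selects an action, and collects a reward whose mean is an unknown function of the two. With finitely many contexts and no further constraints, the agent can run one copy of the upper-confidence-bound (UCB) method \cite{ACF02} per context and obtain logarithmic regret. A shared budget destroys this separation, since a unit spent on one context is unavailable to all the others. For general models of this kind, regret of order $\sqrt T$ up to logarithmic factors is achieved in \cite{BLS14}.

Wu, Srikant, Liu and Jiang \cite{WSLJ15} showed that logarithmic regret survives when the contexts are finite and there is a single budget. In every round, their UCB-ALP algorithm solves a linear program (LP) built from the UCBs and the remaining budget. Their main theorem \cite[Theorem~2]{WSLJ15} concerns unit costs and a known context distribution. It bounds the regret by $O(JK\log T)$, and by $O(\sqrt T+JK\log T)$ at finitely many boundary values of the budget per round. In this paper, we give a simpler proof of that theorem.

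The difficulty is that an error need not produce the sample that would correct it. An overestimated context can push a better one out of the LP solution and then fail to arrive. The proof in \cite{WSLJ15} counts the rounds in which the contexts are ranked wrongly. It sorts the rankings into three events, controls the budget through hypergeometric tail bounds, and constructs a coupling to show that many wrong rankings yield many samples. Errors within a context are handled separately, and the argument is then adapted to the boundary cases.

Our key idea is to measure an error by the probability that it displaces. The LP always spends its whole allowance, so probability withheld from a good context is given to some other context. That probability is also the chance of sampling the other context. We can therefore charge the loss to the action that is actually taken, whose UCB is at least that of the displaced context. This is the situation of an unconstrained bandit. The ranking events, the coupling and the tail bounds on the budget are no longer needed, and one count handles errors both within and between contexts.

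The closest earlier argument is the exchange decomposition of Kveton, Wen, Ashkan and Valko \cite{KWAV14} for polymatroid semi-bandits, which also charges a displaced item to an item with a larger UCB. There the feasible set is fixed and every item with positive mass is observed, whereas here the feasible set moves and the observations are random. Weighting errors by the probability of observing them is the device used by Wang and Chen \cite{WC17} for probabilistically triggered arms. Our three lemmas are standard in kind, and we prove them in full. Measuring regret with a dual price is common in bandits with knapsacks (e.g., \cite{LSY21,CAYPWD24}). The martingale behavior of the budget per remaining round is familiar from re-solving heuristics \cite{JK12,AG19}, and \cite{WSLJ15} already observed that the law of this process does not depend on the ranking. We count UCB errors as in \cite[Chapter~8]{LS20}.

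We note that later logarithmic or polylogarithmic bounds concern other algorithms or models. The papers \cite{FJ15,LSY21} have no contexts, and \cite{CAYPWD24} uses a different feedback model. Vera, Banerjee and Gurvich \cite{VBG21} obtain $O(\log T)$ regret for accept/reject decisions with no boundary exception, using a different policy. Xu \cite{Xu26} allows several resources and obtains $O(\log^3T)$ regret when the dual solution is unique and its resource prices are positive. The main theorem of Ben Yahmed \cite{BY26} gives logarithmic regret under general constraints, which may be violated by $\tilde O(\sqrt T)$. We know of no proof of the theorem for UCB-ALP other than the original one.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:oracle} collects the facts about the LP. The theorem is proved in Section~\ref{sec:ucb}, with the proofs of the three lemmas in Appendices~\ref{app:upper}--\ref{app:ucb}. Section~\ref{sec:constant}, which the theorem does not need, shows that the same argument improves the leading constant of \cite{WSLJ15}.

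\section{System Model}\label{sec:model}

There are contexts $1,\ldots,J$ and actions $1,\ldots,K$. In round $t=1,\ldots,T$, a context $X_t$ is drawn independently of the past, with known probabilities $\P\{X_t=j\}=\pi_j>0$. The agent sees $X_t$ and chooses $A_t\in\{0,1,\ldots,K\}$. If $A_t=0$, the round is skipped, and both the cost $Z_t$ and the reward $Y_t$ are zero. If $X_t=j$ and $A_t=k\geq1$, we say that the pair $(j,k)$ is \emph{played}. Then $Z_t=1$, and the agent observes a reward $Y_t\in[0,1]$ whose conditional mean, given everything before it, is an unknown number $u_{j,k}$.

The budget is an integer $B$ with $0<B<T$, and every realization must satisfy $\sum_tZ_t\leq B$. We write $\rho=B/T$. Let $U^*(T,B)$ be the largest expected total reward available to an \emph{oracle} that obeys the same rules but knows the $u_{j,k}$'s. The regret of an algorithm $\Gamma$ is
\[
R_\Gamma(T,B)=U^*(T,B)-\E_\Gamma\Big[\sum_{t=1}^TY_t\Big].
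\]
Let $u_j^*=\max_ku_{j,k}$, attained by an action $k_j^*$. For the analysis, we number the contexts so that $u_1^*\geq\cdots\geq u_J^*$. Ties are allowed.

\section{Approximations of the Oracle}\label{sec:oracle}

In this section, we bound the reward of the oracle and record the properties of the adaptive LP. Nothing here depends on how the rewards are estimated.

\subsection{Upper Bound: A Price for the Budget}

Let $q_j=\pi_1+\cdots+\pi_j$, with $q_0=0$. Define the threshold context $m$, the price $\lambda$ and the margin $\delta$ by
\[
q_{m-1}<\rho\leq q_m,\qquad \lambda=u_m^*,\qquad \delta=\min\{\rho-q_{m-1},\;q_m-\rho\}.
\]
The \emph{boundary cases} of \cite{WSLJ15} are those with $\rho\in\{q_1,\ldots,q_{J-1}\}$, or equivalently $\delta=0$.

\begin{lemma}\label{lem:upper}
$U^*(T,B)\leq Tv(\rho)$, where $v(\rho)=\lambda\rho+\sum_{j<m}\pi_j(u_j^*-\lambda)$.
\end{lemma}

This is the static LP benchmark of \cite{WSLJ15}, written in dual form. The proof is in Appendix~\ref{app:upper}.

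\subsection{Adaptive Linear Programming}

At the start of round $t$, let $\tau=T-t+1$ be the number of rounds left, $b_\tau$ the budget left, and $\rho_t=b_\tau/\tau$. Given weights $w_1,\ldots,w_J>0$, which may depend on the past, Adaptive Linear Programming (ALP) takes any optimal solution $x$ of
\begin{equation}\label{eq:lp}
\text{maximize}\ \ \sum_jw_jx_j\qquad\text{subject to}\ \ \sum_jx_j\leq\rho_t,\quad 0\leq x_j\leq\pi_j .
\end{equation}
When $X_t=j$ is then revealed, it acts with probability $x_j/\pi_j$. Thus $x_j$ is the probability that context $j$ both arrives and is served. (The variables in \cite{WSLJ15} are $p_j=x_j/\pi_j$.) We omit the index $t$ from $w$ and $x$. We write $\E_t$ for the expectation conditional on everything before $X_t$ is drawn, including the choice of $x$.

\begin{lemma}\label{lem:alp}
For any such weights, ALP respects the budget, and in every round:\\
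1) $\sum_jx_j=\rho_t$;\\
2) if $x_j>0$ and $x_i<\pi_i$, then $w_j\geq w_i$;\\
3) $\E[\rho_t]=\rho$ and $\E[(\rho_t-\rho)^2]\leq\rho(1-\rho)/\tau$.
\end{lemma}

The proof is in Appendix~\ref{app:alp}.

\section{UCB-ALP Algorithm and Its Regret}\label{sec:ucb}

We now turn to unknown rewards. Throughout, $L=1+\log T$.

\subsection{UCB: Notation and Properties}

Let $C_{j,k}(t)$ count the plays of $(j,k)$ in rounds $1,\ldots,t$, and let $\bar u_{j,k}(t)$ be the average reward of its plays before round $t$. As in \cite{WSLJ15}, the UCB of the pair is
\[
\hat u_{j,k}(t)=\bar u_{j,k}(t)+\sqrt{\frac{\log t}{2C_{j,k}(t-1)}},
\]
with $\hat u_{j,k}(t)=1$ if $C_{j,k}(t-1)=0$.

\begin{lemma}\label{lem:ucb}
Under any algorithm, for every pair $(j,k)$ and every $\epsilon>0$:\\
1) the expected number of rounds $t\leq T$ with $\hat u_{j,k}(t)\leq u_{j,k}-\epsilon$ is at most $L/(2\epsilon^2)$;\\
2) the expected number of rounds $t\leq T$ in which $(j,k)$ is played and $\hat u_{j,k}(t)\geq u_{j,k}+\epsilon$ is at most $1+2L/\epsilon^2$.
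\end{lemma}

The proof is in Appendix~\ref{app:ucb}. Part~2 controls an overestimate only in rounds where the pair is played, which is why we will charge losses to played pairs.

\subsection{UCB-ALP Algorithm}

The algorithm of \cite{WSLJ15} is ALP with the largest UCB of each context as its weight. These weights are positive, because a pair with a nonzero count has $t\geq2$ and hence a positive exploration term. So Lemma~\ref{lem:alp} applies.

\begin{algorithm}[htbp]
\caption{UCB-ALP \cite{WSLJ15}}
\begin{algorithmic}
\FOR{$t=1$ {\bfseries to} $T$}
\STATE For each $j$, choose $k_j(t)\in\arg\max_k\hat u_{j,k}(t)$ and set $w_j=\hat u_{j,k_j(t)}(t)$;
\STATE Find an optimal solution $x$ of \eqref{eq:lp};
\STATE Observe $X_t=j$; play $(j,k_j(t))$ with probability $x_j/\pi_j$, and skip otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of UCB-ALP}

Let $\Delta$ be the smallest positive number among the gaps $u_j^*-u_{j,k}$ and $|u_j^*-\lambda|$, with $\Delta=1$ if all of them vanish.

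\begin{theorem}\label{thm:main}
For all integers $0<B<T$,
\begin{equation}\label{eq:main}
R_{\text{\rm UCB-ALP}}(T,B)\leq\frac{22JKL}{\Delta}+(u_1^*-u_J^*)\min\Big\{2\sqrt{\rho(1-\rho)T},\ \frac{L}{16\delta}\Big\},
\end{equation}
where $L/0=\infty$. In particular, for fixed $\pi_j$'s, $u_{j,k}$'s and $\rho\in(0,1)$:\\
1) (Non-boundary cases) if $\delta>0$, the regret is $O(JK\log T)$;\\
2) (Boundary cases) if $\delta=0$, the regret is $O(\sqrt T+JK\log T)$.
\end{theorem}

Parts 1 and 2 are Theorem~2 of \cite{WSLJ15}. The gaps that enter $\Delta$ all occur in the constants of that paper. There the gaps between contexts appear squared, and multiplied by $\min\{\pi_j,\delta/2\}$ in the non-boundary cases. In \eqref{eq:main}, the gap appears to the first power, and the margin only in a separate term.

\begin{proof}
We partition the regret into a learning part and a budget part, and bound each.

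\medskip\noindent\textbf{Step 1: Partition the regret.}
Fix a round $t$, and let $d_t$ be the distance from $\rho_t$ to the interval $[q_{m-1},q_m]$. Since $\sum_jx_j=\rho_t$,
\begin{equation}\label{eq:g}
g_t:=v(\rho)+\lambda(\rho_t-\rho)-\sum_jx_ju_j^*
=\sum_{j<m}(\pi_j-x_j)(u_j^*-\lambda)+\sum_{j\geq m}x_j(\lambda-u_j^*).
\end{equation}
We assign to each context $j$ a \emph{rival} context $r(j)$, determined by $x$, such that
\begin{equation}\label{eq:rival}
g_t\leq(u_1^*-u_J^*)\,d_t+\sum_jx_j\big(u_{r(j)}^*-u_j^*\big),
\qquad\text{and}\qquad w_j\geq w_{r(j)}\ \text{ whenever }x_j>0 .
\end{equation}

\emph{Case 1: $x_j=\pi_j$ for all $j\leq m$.} Take $r(j)=j$ for every $j$. Only the terms with $j>m$ remain on the right of \eqref{eq:g}, and $\sum_{j>m}x_j=\rho_t-q_m=d_t$. This gives \eqref{eq:rival}.

\emph{Case 2: $x_i<\pi_i$ for some $i\leq m$.} Choose the smallest such $i$. Take $r(j)=j$ for $j<m$, and $r(j)=i$ for $j\geq m$. The probability withheld from the contexts $j<m$ is
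\[
\sum_{j<m}(\pi_j-x_j)=q_{m-1}-\rho_t+\sum_{j\geq m}x_j\leq d_t+\sum_{j\geq m}x_j .
\]
Every context with $x_j<\pi_j$ has $u_j^*\leq u_i^*$, so
\[
g_t\leq(u_i^*-\lambda)\Big(d_t+\sum_{j\geq m}x_j\Big)+\sum_{j\geq m}x_j(\lambda-u_j^*)
=(u_i^*-\lambda)\,d_t+\sum_{j\geq m}x_j(u_i^*-u_j^*).
\]
Together with part~2 of Lemma~\ref{lem:alp}, this gives \eqref{eq:rival}.

Define the \emph{loss} of round $t$ as $\ell_t=u_{r(j)}^*-u_{j,k}$ if the pair $(j,k)$ is played, and $\ell_t=0$ if the round is skipped. Then $\E_t[Y_t+\ell_t]=\sum_jx_ju_{r(j)}^*$, so the first inequality in \eqref{eq:rival} reads
\[
v(\rho)+\lambda(\rho_t-\rho)-\E_t[Y_t]\leq\E_t[\ell_t]+(u_1^*-u_J^*)\,d_t .
\]
Take expectations and sum over $t$. By Lemma~\ref{lem:upper} and $\E[\rho_t]=\rho$,
\begin{equation}\label{eq:partition}
R_{\text{UCB-ALP}}(T,B)\leq\sum_t\E[\ell_t]+(u_1^*-u_J^*)\sum_t\E[d_t].
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the learning part.}
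Suppose that $(j,k)$ is played in round $t$, and write $r=r(j)$. Then $x_j>0$, so \eqref{eq:rival} gives $\hat u_{j,k}(t)=w_j\geq w_r\geq\hat u_{r,k_r^*}(t)$. Hence
\begin{equation}\label{eq:optimism}
\ell_t\leq\big(\hat u_{j,k}(t)-u_{j,k}\big)+\big(u_r^*-\hat u_{r,k_r^*}(t)\big).
\end{equation}
For $0<y\leq1$, let $N(y)$ be the number of rounds with $\ell_t\geq y$. In such a round, one of the two terms in \eqref{eq:optimism} is at least $y/2$. Lemma~\ref{lem:ucb} with $\epsilon=y/2$ gives
\begin{equation}\label{eq:count}
\E[N(y)]\leq JK\Big(1+\frac{8L}{y^2}\Big)+J\,\frac{2L}{y^2}\leq\frac{11JKL}{y^2}.
\end{equation}
The loss of a play is either $u_j^*-u_{j,k}$, or $(u_i^*-\lambda)+(\lambda-u_j^*)+(u_j^*-u_{j,k})$ with $i\leq m\leq j$. So every nonzero loss lies in $[\Delta,1]$, and
\[
\sum_t\E[\ell_t]=\Delta\,\E[N(\Delta)]+\int_\Delta^1\E[N(y)]\,dy\leq\frac{22JKL}{\Delta}.
\]

\medskip\noindent\textbf{Step 3: Bound the budget part.}
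Let $z=|\rho_t-\rho|$. The interval $[q_{m-1},q_m]$ contains $[\rho-\delta,\rho+\delta]$, so $d_t\leq(z-\delta)^+\leq\min\{z,\,z^2/(4\delta)\}$, where the second entry is omitted if $\delta=0$. By part~3 of Lemma~\ref{lem:alp} and $\rho(1-\rho)\leq1/4$,
\[
\sum_t\E[d_t]\leq\sum_{\tau=1}^T\min\bigg\{\sqrt{\frac{\rho(1-\rho)}{\tau}},\ \frac{1}{16\delta\tau}\bigg\}
\leq\min\Big\{2\sqrt{\rho(1-\rho)T},\ \frac{L}{16\delta}\Big\}.
\]
Inserting the last two bounds into \eqref{eq:partition} proves \eqref{eq:main}.
\end{proof}

\noindent\textbf{Key Insights from the Proof:}
We never estimate how long a wrong ranking lasts. A rare context may stay overestimated for a long time, but it displaces little probability while it does so. The same number $x_j$ scales the loss and gives the chance of a sample, so no lower bound on it is required. Step~2 therefore holds whatever the remaining budget does, and the boundary cases differ from the others only in Step~3.

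\section{The Leading Constant}\label{sec:constant}

The short proof does not weaken the leading terms. In the boundary cases, the coefficient of $\sqrt T$ in \eqref{eq:main} is the one that \cite[Theorem~1]{WSLJ15} obtains when the rewards are known. In the non-boundary cases, \cite[Appendix~C]{WSLJ15} gives an explicit coefficient of $\log T$ as a sum over pairs. Evaluating \eqref{eq:partition} pair by pair gives a smaller one. Let $\Delta_{j,k}=\max\{u_j^*,\lambda\}-u_{j,k}$.

\begin{theorem}\label{thm:constant}
Assume, as in \cite{WSLJ15}, that $u_1^*>\cdots>u_J^*$ and that each context has a unique best action. For fixed $\rho$ with $\delta>0$,
\[
\limsup_{T\to\infty}\frac{R_{\text{\rm UCB-ALP}}(T,B)}{\log T}\leq\sum_{(j,k):\,\Delta_{j,k}>0}\frac1{\Delta_{j,k}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:constant}. On every instance, this sum is at most half of the coefficient in \cite{WSLJ15}. Indeed, for each $k\neq k_j^*$, that coefficient contains the term $2/(u_j^*-u_{j,k})\geq2/\Delta_{j,k}$. For $j>m$ and $k=k_j^*$, it contains a further term that is at least $27v(\rho)/(2\rho\Delta_{j,k}^2)$, and $v(\rho)/\rho\geq\lambda\geq\Delta_{j,k}$.

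\section{Conclusion}

We have proved the regret bounds for UCB-ALP by charging each loss to a played pair. This reduces the learning part of the regret to the standard UCB count, and the budget part to a variance. The bound is explicit and permits ties among the expected rewards. The extensions in \cite{WSLJ15} to an unknown context distribution and to heterogeneous costs use other algorithms, and we have not treated them.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:upper}: Upper Bound}\label{app:upper}

Under any feasible algorithm, including the oracle,
\[
\E[Y_t]\leq\E[Z_tu_{X_t}^*]\leq\lambda\,\E[Z_t]+\E\big[(u_{X_t}^*-\lambda)^+\big]=\lambda\,\E[Z_t]+\sum_{j<m}\pi_j(u_j^*-\lambda).
\]
Sum over $t$, and use $\lambda\geq0$ and $\sum_tZ_t\leq\rho T$. \qed

\section{Proof of Lemma~\ref{lem:alp}: Properties of ALP}\label{app:alp}

1) Suppose that $0\leq b_\tau\leq\tau$, as is the case in the first round. The weights are positive and $\rho_t\leq1=\sum_j\pi_j$, so an optimal $x$ has $\sum_jx_j=\rho_t$. Thus $Z_t$ is conditionally Bernoulli with mean $\rho_t$. In particular, $Z_t=0$ if $b_\tau=0$, and $Z_t=1$ if $b_\tau=\tau$. Since $b_\tau$ is an integer, $0\leq b_{\tau-1}\leq\tau-1$ follows. By induction, part~1 holds in every round and the budget is respected.

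2) If $w_j<w_i$, moving a small amount from $x_j$ to $x_i$ would increase the objective.

3) For $\tau\geq2$, the increment $\rho_{t+1}-\rho_t=(\rho_t-Z_t)/(\tau-1)$ has conditional mean zero and conditional variance $\rho_t(1-\rho_t)/(\tau-1)^2$. So $\E[\rho_t]=\rho$. With $V=\rho(1-\rho)$ and $\sigma_t^2=\E[(\rho_t-\rho)^2]$, we have $\E[\rho_t(1-\rho_t)]=V-\sigma_t^2$, and therefore
\[
\sigma_1^2=0,\qquad \sigma_{t+1}^2=\sigma_t^2+\frac{V-\sigma_t^2}{(\tau-1)^2}.
\]
The right side is nondecreasing in $\sigma_t^2$, and equals $V/(\tau-1)$ at $\sigma_t^2=V/\tau$. Induction gives $\sigma_t^2\leq V/\tau$. \qed

\section{Proof of Lemma~\ref{lem:ucb}: Errors of the UCBs}\label{app:ucb}

Write $u=u_{j,k}$. Let $W_n$ be the reward of the $n$-th play of $(j,k)$, with $W_n=u$ if there is no such play, and let $\bar W_n=(W_1+\cdots+W_n)/n$. Each play is decided before its reward is drawn, so $\E[W_n\mid W_1,\ldots,W_{n-1}]=u$. For variables in $[0,1]$ with this property, Hoeffding's inequality in its martingale form \cite{H63} states that, for $y>0$, each of $\P\{\bar W_n\geq u+y\}$ and $\P\{\bar W_n\leq u-y\}$ is at most $e^{-2ny^2}$. We also use $\sum_{n\geq1}e^{-an}\leq1/a$ for $a>0$.

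1) A pair that has not been played has UCB $1>u-\epsilon$. A union bound over the other values $n$ of $C_{j,k}(t-1)$ gives
\begin{equation}\label{eq:under}
\P\{\hat u_{j,k}(t)\leq u-\epsilon\}\leq\sum_{n\geq1}\exp\bigg(-2n\Big(\epsilon+\sqrt{\tfrac{\log t}{2n}}\Big)^2\bigg)\leq\frac1t\sum_{n\geq1}e^{-2n\epsilon^2}\leq\frac1{2\epsilon^2t}.
\end{equation}
Now sum over $t\leq T$.

2) Different plays of $(j,k)$ have different counts $n=C_{j,k}(t-1)$. At most $1+2\epsilon^{-2}\log T$ of them have $n\leq2\epsilon^{-2}\log T$. For larger $n$, the exploration term is below $\epsilon/2$, so $\hat u_{j,k}(t)\geq u+\epsilon$ forces $\bar W_n\geq u+\epsilon/2$. The expected number of such $n$ is at most $\sum_{n\geq1}e^{-n\epsilon^2/2}\leq2/\epsilon^2$. \qed

\section{Proof of Theorem~\ref{thm:constant}: The Leading Constant}\label{app:constant}

This appendix is not used in Theorem~\ref{thm:main}. We need Azuma's inequality \cite{A67}: a martingale with $|M_n-M_{n-1}|\leq a_n$ satisfies $\P\{|M_N-M_0|\geq y\}\leq2\exp\big(-y^2/(2\sum_{n\leq N}a_n^2)\big)$. Fix $0<\epsilon<\Delta/2$.

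\medskip\noindent\textbf{Step 1: Discard $o(\log T)$ rounds.} Call round $t$ \emph{bad} if one of the following holds, and \emph{good} otherwise.
\begin{itemize}
\item[(a)] $|\rho_t-\rho|\geq\delta$. The martingale increments leading to $\rho_t$ are bounded by $1/n$ for $n=\tau,\ldots,T-1$, and $\sum_{n\geq\tau}n^{-2}\leq2/\tau$. So this event has probability at most $2e^{-\delta^2\tau/4}$.
\item[(b)] $\hat u_{j,k}(t)\leq u_{j,k}-\epsilon$ for some pair. Keeping the cross term of the square in \eqref{eq:under} gains a factor $e^{-2\epsilon\sqrt{2\log t}}$. So this event has probability $o(1/t)$, uniformly in $T$.
\item[(c)] A pair $(j,k)$ is played for the first time, or is played with $\bar u_{j,k}(t)\geq u_{j,k}+\epsilon$. The expected number of such rounds is at most $JK(1+\sum_{n\geq1}e^{-2n\epsilon^2})$.
\end{itemize}
Since $\ell_t,d_t\leq1$, the bad rounds contribute $o(\log T)$ to \eqref{eq:partition}. In good rounds, $d_t=0$.

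\medskip\noindent\textbf{Step 2: Pairs with $\Delta_{j,k}>0$.}
Whenever $|\rho_t-\rho|<\delta$, we have $\rho_t<q_m$. Case~2 of the proof of Theorem~\ref{thm:main} then applies, and a play of $(j,k)$ has $\ell_t\geq\Delta_{j,k}$. If the round is good and $n=C_{j,k}(t-1)$, then \eqref{eq:optimism} also gives $\ell_t\leq2\epsilon+\sqrt{(\log T)/(2n)}$. A nonzero loss is at least $\Delta$, so
\begin{equation}\label{eq:good}
\ell_t\leq\sqrt{c/n},\qquad\text{where}\quad c=\frac{\log T}{2(1-2\epsilon/\Delta)^2}.
\end{equation}
Hence a pair with $\Delta_{j,k}>0$ is played in good rounds only while $n\leq c/\Delta_{j,k}^2$. Its total loss in these rounds is at most $\sum_{1\leq n\leq c/\Delta_{j,k}^2}\sqrt{c/n}\leq2c/\Delta_{j,k}$.

\medskip\noindent\textbf{Step 3: Pairs with $\Delta_{j,k}=0$.}
These are the pairs $(j,k_j^*)$ with $j\leq m$. For $j<m$, their loss is always zero. By \eqref{eq:good}, the pair $(m,k_m^*)$ has a nonzero loss in a good round only while its count is at most $c/\Delta^2$. We show that it passes this count early.

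Let $s=\lceil\log^2T\rceil$, and let $N_s$ be the number of rounds $t\leq s$ with $\ell_t>0$. The UCBs do not involve $T$, so Lemma~\ref{lem:ucb} and \eqref{eq:count} apply to the first $s$ rounds with $1+\log s$ in place of $L$. Thus $\E[N_s]=O(\log s)$.

For large $T$ and all $t\leq s$, we have $|\rho_t-\rho|\leq s/(T-s)<\delta/2$, and so $\sum_{j\geq m}x_j\geq\rho_t-q_{m-1}\geq\delta/2$. By Azuma's inequality, with probability $1-o(1)$ these rounds contain at least $\delta s/4$ plays in contexts $j\geq m$. Each of them is a play of $(m,k_m^*)$ or has $\ell_t\geq\Delta_{j,k}>0$. By Markov's inequality, $N_s\leq\delta s/8$ with probability $1-o(1)$. So $C_{m,k_m^*}(s)\geq\delta s/8>c/\Delta^2$ with probability $1-o(1)$. The expected loss of $(m,k_m^*)$ in good rounds is therefore at most $\E[N_s]+o(1)\,c/\Delta^2=o(\log T)$.

Adding the three steps in \eqref{eq:partition}, dividing by $\log T$, and letting first $T\to\infty$ and then $\epsilon\to0$ proves the theorem. \qed

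\end{document}
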